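# Projected reversible Markov processes and their approximation by hidden Markov models: A sharp logarithmic lag time

Claude

*Autonomous unpublished manuscript*

A reduced kinetic model of a reversible process can be built from its $m$ slowest eigenfunctions, as in observable operator models (OOMs), or from $m$ discrete states with nonnegative probabilities, as in hidden Markov models (HMMs). The first kind is accurate once the lag time is well above the first discarded relaxation time $1/\kappa_{m+1}$. The second kind is usually justified by a spectral gap or by a special structure of the eigenfunctions. Here we show that neither is needed. Consider any stationary reversible Markov process in continuous time and any $m$ with $0<\kappa_{m+1}<\infty$, and let $t_*=C\ln(m+1)/\kappa_{m+1}$, with $C$ an absolute constant. At lag times $\tau\gg t_*$, there exists a reversible HMM with $m$ states that approximates all bounded correlation functions of a given order, uniformly in their time span, and all relaxation rates below $1/(2t_*)$. Its hidden chain does not depend on what is observed. The logarithm cannot be improved in the worst case. For a spin system with polynomially many observed values, every HMM with polynomially many states fails at a lag time of order $\ln m/\kappa_{m+1}$, although the error of the $m$-dimensional OOM tends to zero as $m$ grows.

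## I. INTRODUCTION

The kinetics of a molecule is usually reported as a small set of states, together with the probabilities of moving between them. Markov state models (MSMs) obtain such a description by partitioning the state space [1–3]. Hidden Markov models (HMMs) also allow the states to be observed indirectly. Both raise a basic question: what time resolution can be achieved with a given number of states?

For linear models the answer is classical. If a reversible process has relaxation rates $0=\kappa_1\le\kappa_2\le\cdots$, its first $m$ eigenfunctions describe it on all time scales well above $1/\kappa_{m+1}$. Projected Markov models (PMMs) carry this description over to partially observed dynamics [4]. Wu, Prinz, and Noé [5] showed that a PMM with $m$ nonzero eigenvalues is an $m$-dimensional observable operator model (OOM). The coordinates of an OOM, however, are not states, and its parameters can have either sign.

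A representation by an $m$-state HMM was obtained in Ref. 4 under the hypothesis that the slow eigenfunctions are combinations of densities with disjoint supports. The difficulty of justifying this hypothesis was the main reason for turning to OOMs in Ref. 5. It holds approximately in strongly metastable systems [6–8]. It can fail completely for diffusive motion, and for systems of many weakly coupled parts, whose spectra have no pronounced gap.

Here we determine how much is lost by insisting on $m$ states and nonnegative probabilities. For every stationary reversible process, the loss in time resolution is at most a factor of order $\ln m$, and for some processes it is that large. No additional states are needed. The bound does not involve the dimension of the system, the size of its state space, or the ratio of its fastest and slowest rates. Accuracy is measured by correlation functions and slow relaxation rates. The results concern the existence of the models, and we do not address their estimation from data.

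## II. PROJECTED MARKOV MODELS

We first fix the assumptions and the measure of accuracy.

a. *State evolution model*: Let $\{x_t\}$ be a stationary reversible Markov process on a state space $\Omega$, with stationary distribution $\mu$. The transfer operators

$$(P_\tau f)(x)=\mathbb E[f(x_\tau)\mid x_0=x]$$

are self-adjoint contractions on $L^2(\mu)$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Time may be continuous, with a strongly continuous semigroup, or discrete. We assume $P_\tau\succeq0$, which is automatic in continuous time. Define

$$\lambda_i(\tau)=\sup_{\dim\mathcal X=i}\ \min_{f\in\mathcal X,\ \|f\|=1}\langle f,P_\tau f\rangle=e^{-\kappa_i\tau},\qquad \mathrm{ITS}_i=1/\kappa_i, \tag{1}$$

with $\lambda_i=0$ if $\dim L^2(\mu)<i$. For compact $P_\tau$ these are the usual eigenvalues, rates, and implied time scales. Compactness is not required.

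Given $m\ge1$, we fix a time $\tau_0>0$ such that

$$\lambda_{m+1}(\tau_0)\le\tfrac12. \tag{2}$$

In continuous time one can take $\tau_0=\mathrm{ITS}_{m+1}$ whenever $0<\kappa_{m+1}<\infty$. Condition (2) only sets the unit of time and does not ask for a gap. We write

$$P=P_{\tau_0},\qquad \mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\,\mathbb E|f(x_{\tau_0})-f(x_0)|^2 .$$

b. *Observation model*: The observations $y_t$ take values in a finite set $O$. They are conditionally independent given the state trajectory, with $\Pr(y_t=y\mid x_t=x)=\chi_y(x)$. For functions $g_0,\dots,g_n:O\to[-1,1]$ and integers $0=k_0<\dots<k_n$,

$$\mathbb E\prod_{l=0}^n g_l(y_{k_l\tau})=\big\langle 1,\ \bar g_0P_{(k_1-k_0)\tau}\,\bar g_1\cdots P_{(k_n-k_{n-1})\tau}\,\bar g_n1\big\rangle, \tag{3}$$

where $\bar g_l=\sum_yg_l(y)\chi_y$ acts by multiplication.

For a reduced model with lag time $\tau$, let $\mathrm{err}_n$ be the supremum of the absolute difference between (3) and its prediction, over all such $g_l$ and $k_l$. There is no upper limit on $k_n$. A model with small $\mathrm{err}_n$ must therefore describe even the rarest transitions that these correlation functions detect.

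Suppose that the first $m$ eigenfunctions exist, the first being constant. The OOM of Ref. 5, Eqs. (16)–(18), replaces each transfer operator in (3) by its rank-$m$ spectral truncation. Replacing one factor at a time gives

$$\mathrm{err}_n(\mathrm{OOM})\le n\,e^{-\kappa_{m+1}\tau}. \tag{4}$$

We now ask how large $\tau$ must be for an HMM with the same $m$ to be accurate.

## III. APPROXIMATION OF PROJECTED MARKOV MODELS BY HIDDEN MARKOV MODELS

### A. Hidden Markov models defined by memberships

A *membership* with $m$ states is a family of measurable functions $q_1,\dots,q_m\ge0$ with $\sum_jq_j=1$ and $\pi_j=\int q_j\,d\mu>0$. It defines an HMM with initial distribution $\pi$, and with transition and output probabilities

$$T_{ij}=\frac{\langle q_i,P_\tau q_j\rangle}{\pi_i},\qquad b_j(y)=\frac{\langle q_j,\chi_y\rangle}{\pi_j}. \tag{5}$$

The matrix $T$ is stochastic, reversible with respect to $\pi$, and independent of the observation model. Its eigenvalues are nonnegative. We write them in decreasing order as $e^{-\hat\kappa_i\tau}$.

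The information about an observable $f$ that is lost in passing to the hidden state is measured by

$$\mathcal V_q(f)=\sum_j\min_{c}\int q_j|f-c|^2d\mu=\|f\|^2-\sum_j\frac{\langle q_j,f\rangle^2}{\pi_j}. \tag{6}$$

A good membership makes this quantity small for all slowly varying observables at once.

### B. Existence of an accurate model with $m$ states

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. For any process as in Section II, and any $m$ and $\tau_0$ satisfying (2), put*

$$w=\#\{i\le m:\ \kappa_i\tau_0\ge c_0\},\qquad t_*=C_0\,\tau_0\ln(2+w).$$

*Then there is a membership with $m$ states such that*

$$\mathcal V_q(f)\le\frac{t_*}{\tau_0}\,\mathcal E(f)\qquad\text{for all }f\in L^2(\mu). \tag{7}$$

*In particular, $t_*\le C_0\tau_0\ln(m+1)$.*

The proof occupies Appendices A–E. Inequality (7) controls the kinetics of the HMM as follows (see Appendix F).

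**Theorem 2.** *Suppose that a membership with $m$ states satisfies (7) for some $t_*>0$. Then, for every lag time $\tau>0$, every observation model, and every $n\ge1$, the HMM (5) satisfies*

$$\mathrm{err}_n\le3n\sqrt{t_*/\tau}. \tag{8}$$

*For every $i\le m$ with $\kappa_it_*\le1/2$, it also satisfies*

$$\kappa_i\le\hat\kappa_i\le\Big(1+\frac{2t_*}{\tau}\Big)\kappa_i. \tag{9}$$

Together these give the main conclusion of this paper: *for every stationary reversible process in continuous time with $0<\kappa_{m+1}<\infty$, an $m$-state HMM attains $\mathrm{err}_n\le\delta$ as soon as*

$$\tau\ge9C_0\,(n/\delta)^2\,\ln(m+1)\,\mathrm{ITS}_{m+1}. \tag{10}$$

Section IV A shows that the dependence on $m$ is optimal.

### C. Construction of the hidden states

It suffices to treat finite chains, provided that no constant depends on their size. The main difficulty is to use no more than $m$ states. We obtain the exact count by combining two kinds of states.

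The first kind comes from *cores*, which are sets that are left slowly and are well connected internally. Each core costs one state and accounts for one of the $m$ eigenvalues. Outside the cores we use a less economical construction, which spends several states per very slow mode. The key fact is that a region without a core has few very slow modes compared with its moderately slow ones. The moderately slow modes need not be resolved, and they pay for the extra states.

**ALGORITHM 1.** Construction of the membership for a finite chain.

1. Collect disjoint cores until the remaining region $U$ contains none. If there are $j$ cores, and the chain killed outside $U$ has $r$ very slow modes, then $300r\le m-j$ (Appendices C and E).
2. For each vector-valued observable $f$, take its averages over the cores as centers. Add at most $24r$ centers so that the mean squared distance from $f$ to the nearest center is $O(\ln(2+r))\,\mathcal E(f)$ (Appendix B).
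3. Use the minimax theorem to obtain one random assignment of points to labels that works for all $f$.
4. Keep the states attached to the cores, and compress the others to at most $288r$ states (Appendix D).

*Remark 1.* With $\tau_0=\mathrm{ITS}_{m+1}$, the number $w$ counts only those retained rates that lie within a fixed factor of $\kappa_{m+1}$. The logarithmic loss is thus caused by crowding of the spectrum at the cutoff. It disappears when $\kappa_m<c_0\kappa_{m+1}$.

*Remark 2.* A PMM that is $m$-metastable at lag $\tau_0$ in the sense of Ref. 5, with nonnegative eigenvalues, satisfies (2). Theorems 1 and 2 apply to it without any hypothesis on its eigenfunctions.

*Remark 3.* The constant $C_0$ given by the proof is very large, and Algorithm 1 is not meant as a numerical method. Also, (8) concerns correlation functions of a given order. It does not bound the total variation distance between the laws of long trajectories.

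### D. Comparison with other approaches

The MSM error theory of Refs. 2 and 3 bounds kinetic errors by the errors made in projecting eigenfunctions onto a given discretization. Theorem 2 is an estimate of this type. The new ingredient is Theorem 1, which guarantees that a good discretization with $m$ states exists.

The constructions of metastable states in Refs. 6–8 rely on a separation of time scales. Kontoyiannis and Meyn [9] approximate diffusions by finite HMMs under Lyapunov conditions, with the number of states allowed to grow as needed. Fornace and Lindsey [10] compress reversible chains onto selected states, and bound the error by the Nyström approximation error of the selection. Our bound involves only the spectrum.

Higher-order Cheeger inequalities [11,12] produce disjoint sets that are rarely left. Inequality (7) asks for something different, namely states that cover the whole space and leave no slow observable unresolved. The two closest results known to us also come from spectral graph theory.

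- Oveis Gharan and Trevisan [13] partition a graph satisfying (2) into at most $m$ sets whose internal conductance is at least of order $m^{-2}$. The loss is polynomial in $m$.
- Kwok *et al.* [14, Lemma 3.1] approximate a single scalar function by a function with $O(m)$ values, with squared error controlled by its energy divided by the $m$th Laplacian eigenvalue. The partition depends on the function.

Theorem 1 has a logarithmic loss, uses exactly $m$ states, and treats all functions simultaneously.

The proof borrows several techniques. These are the barrier method of Batson, Spielman, and Srivastava [15] with its extensions [16,17], the extraction of expanders by a penalized extremal problem [18], the pricing of centers in clustering [19], and a positive definite kernel from hyperbolic geometry [20]. We prove the versions that we need.

## IV. APPLICATIONS

### A. Independent spins

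Let $\Omega=\{-1,1\}^d$, and let each spin be resampled uniformly at rate one, independently of the others. The full configuration is observed. This system shows that the logarithm is a limitation of all HMMs, and not only of those of the form (5).

**Theorem 3.** *Let $m\ge2$ and $a\ge1$. Put $d=\lceil32a\ln m\rceil$ and $\gamma=1/(8\ln(68a))$. Then $\kappa_{m+1}>4\gamma\ln m$, and every HMM with at most $m^a$ states, reversible or not, has*

$$\mathrm{err}_1\ge\tfrac14\qquad\text{at every lag time }0<\tau\le\tfrac14. \tag{11}$$

*This range includes all $\tau\le\gamma\ln m\cdot\mathrm{ITS}_{m+1}$.*

The proof is in Appendix G. For fixed $a$, the number $2^d$ of observed values is polynomial in $m$. At $\tau=1/4$, Eq. (4) gives $\mathrm{err}_n(\mathrm{OOM})\le n\,m^{-\gamma}$. For large $m$, the $m$-dimensional OOM is therefore accurate at a lag time at which no HMM with $m^a$ states is.

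Combining (8) and (11) at $\tau=1/4$ shows that any membership with at most $m^a$ states that satisfies (7) has

$$t_*\ge\frac1{576}\ge\frac{\gamma}{144}\,\ln m\cdot\mathrm{ITS}_{m+1}.$$

Hence the order $\ln m$ in Theorem 1 is optimal as well.

### B. Diffusion processes

On a continuous state space the memberships can be replaced by sets (see Appendix G).

**Corollary 4.** *If $\mu$ has no atoms, Theorem 1 holds with $q_j=1_{A_j}$ for a measurable partition $A_1,\dots,A_m$ of $\Omega$, after replacing $t_*$ by $t_*+2\tau_0$.*

The matrix $T$ is then the transition matrix of an ordinary MSM. Consider, for example, Brownian dynamics $dx_t=-\nabla V\,dt+\sqrt{2\beta^{-1}}\,dW_t$ in a smooth confining potential with discrete spectrum. Since $\mathcal E(f)\le\tau_0\beta^{-1}\int|\nabla f|^2d\mu$, there are $m$ sets such that

$$\sum_{j=1}^m\int_{A_j}|f-f_{A_j}|^2d\mu\le\frac{C\ln(m+1)}{\kappa_{m+1}}\ \beta^{-1}\!\int|\nabla f|^2d\mu \tag{12}$$

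for all $f$ of finite energy. Here $f_A$ is the $\mu$-average of $f$ over $A$, and $C$ is independent of the potential, the temperature, and the dimension. We make no claim about the regularity of the sets.

No choice of $m$ sets can reduce the prefactor in (12) below $1/\kappa_{m+1}$, because some nonzero combination of the first $m+1$ eigenfunctions has zero average on every set.

## V. CONCLUSIONS

A reversible process admits a description by $m$ discrete states on nearly the same time scales on which it admits a description by $m$ eigenfunctions. In the worst case the two time scales differ by a factor of order $\ln m$. Thus the eigenfunction hypothesis used to connect PMMs with HMMs can be dropped, for the approximation of correlation functions and slow rates, at the price of a logarithmically longer lag time. OOMs keep two advantages: they can be accurate within this logarithmic window, and their error bound (4) decays exponentially in the lag time, while (8) decays algebraically.

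It remains open to find practical constants, to estimate suitable memberships efficiently from trajectories, and to treat irreversible dynamics.

## APPENDIX A: NOTATION AND ELEMENTARY FACTS

Until the last step of Appendix E, $\Omega$ is finite and $\mu(x)>0$ for all $x$. Functions may take values in any Euclidean space. Linear operators act on each coordinate, and quadratic forms are summed over the coordinates. With the symmetric weights $W(x,x')=\mu(x)P(x,x')$,

$$\mathcal E(f)=\tfrac12\sum_{x,x'}W(x,x')|f(x)-f(x')|^2\le\|f\|^2 .$$

Let $\mathcal E_K$ denote the same sum restricted to $x,x'\in K$.

For $U\subset\Omega$, let $n_U(s)$ be the number of eigenvalues less than $s$ of the form $\mathcal E$ on the scalar functions that vanish outside $U$. It is the largest dimension of a space of such functions on which $\mathcal E(f)<s\|f\|^2$ for $f\ne0$. Condition (2) gives $n_\Omega(1/2)\le m$.

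We use three standard facts.

**(i) Disjoint supports** [14]. If the functions $b_i$ have disjoint supports, then $\mathcal E(\sum_ib_i)\le2\sum_i\mathcal E(b_i)$. Indeed, at most two of them contribute to any pair $x,x'$.

**(ii) Level sets** [21]. If $\psi\ge0$ is nonzero and vanishes outside $K$, there is a nonempty $A\subset\operatorname{supp}\psi$ with

$$\frac{\mathcal E_K(1_A)}{\mu(A)}\le\frac{\sqrt{2\mathcal E_K(\psi)}}{\|\psi\|}.$$

To see this, put $A_u=\{\psi^2>u\}$. Then $\int_0^\infty\mu(A_u)\,du=\|\psi\|^2$, while the Cauchy–Schwarz inequality gives $\int_0^\infty\mathcal E_K(1_{A_u})\,du\le\sqrt{2\mathcal E_K(\psi)}\,\|\psi\|$.

**(iii) Minimax.** Let $\mathcal B$ and finitely many $\mathcal A_\sigma$ be quadratic forms on scalar functions. Suppose that for every vector-valued $f$, some $\sigma$ satisfies $\mathcal A_\sigma(f)\le\mathcal B(f)$. Then $\sum_\sigma p_\sigma\mathcal A_\sigma\le\mathcal B$ for some probability vector $p$.

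Indeed, identify forms with symmetric matrices. Every positive semidefinite $\rho$ of trace one can be written as $\sum_if_if_i^\top$. The hypothesis thus says that $\max_\rho\min_p\operatorname{tr}[\rho(\sum_\sigma p_\sigma\mathcal A_\sigma-\mathcal B)]\le0$. The minimax theorem allows the maximum and minimum to be exchanged.

## APPENDIX B: APPROXIMATION OF ONE OBSERVABLE

The first lemma shows that, when there are few slow modes, the values of a slowly varying function must cluster.

**Lemma 1.** *Let $s>0$ and $r=n_U(s)$. Let $F\ne0$ and $f$ be vector-valued functions, with $F=0$ outside $U$. Suppose that an integer $p\ge1$ satisfies*

$$(p+1)\mathcal E(F)+p\,\mathcal E(f)\le\tfrac s2\|F\|^2. \tag{B1}$$

*Let $\mathcal N$ be the set of pairs with $|f(x)-f(x')|\le\frac12\min(|F(x)|,|F(x')|)$, and put $\omega(x)=\mu(x)|F(x)|^2$. Then $r\ge1$ and*

$$\sum_{(x,x')\in\mathcal N}\omega(x)\omega(x')\ge\frac{\|F\|^4}{4r}-\Big(\frac45\Big)^p\sum_{x,x'}\mu(x)\mu(x')\big(F(x)\cdot F(x')\big)^2. \tag{B2}$$

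*Proof.* For a pair $x,x'$, abbreviate $g=|F(x)|$, $g'=|F(x')|$, and $\Delta=|f(x)-f(x')|$. On the support of $F$, the kernel

$$k(x,x')=\frac{2gg'}{g^2+g'^2+\Delta^2}=\int_0^\infty2\,\big(ge^{-ug^2}\big)\big(g'e^{-ug'^2}\big)e^{-u\Delta^2}du$$

is positive semidefinite, because Gaussian kernels are. It has values in $[0,1]$ and equals one on the diagonal. By the Schur product theorem,

$$\Gamma(x,x')=\big(F(x)\cdot F(x')\big)\,k(x,x')^p,$$

extended by zero, is the Gram matrix of vectors $G(x)$ with $|G(x)|=|F(x)|$.

For $g,g'>0$ we have $1-k^p\le p(1-k)\le p\,[(g-g')^2+\Delta^2]/(2gg')$. Hence

$$\begin{aligned}|G(x)-G(x')|^2&=|F(x)-F(x')|^2+2F(x)\cdot F(x')\,(1-k^p)\\&\le(p+1)|F(x)-F(x')|^2+p\Delta^2 .\end{aligned}$$

The final bound also holds if $g$ or $g'$ vanishes. Thus (B1) gives $\mathcal E(G)\le\frac s2\|G\|^2$.

Let $\Pi$ project onto the $r$ eigenfunctions counted by $n_U(s)$. Since $G$ vanishes outside $U$, we have $s\|G-\Pi G\|^2\le\mathcal E(G)$. Regarding $\Gamma$ as an integral operator on $L^2(\mu)$, we obtain

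$$\tfrac12\|F\|^2\le\|\Pi G\|^2=\operatorname{tr}(\Pi\Gamma)\le\sqrt r\,\Big(\sum_{x,x'}\mu(x)\mu(x')\Gamma(x,x')^2\Big)^{1/2}.$$

In particular $r\ge1$. On $\mathcal N$ we use $\Gamma^2\le g^2g'^2$. Outside $\mathcal N$, with $0<g'\le g$, we have $k\le g'/\sqrt{g'^2+\Delta^2}$ and hence $k^2\le4/5$. This proves (B2). ∎

**Lemma 2.** *Let $s>0$ and $r=n_U(s)$. Let $f$ be vector-valued, and let $h\ge0$ vanish outside $U$. There is a set $\mathcal Z\subset f(\Omega)$ with $|\mathcal Z|\le24r$ such that*

$$\big\|\min\big(h,\operatorname{dist}(f,\mathcal Z)\big)\big\|^2\le\frac{C\ln(2+r)}{s}\big(\mathcal E(f)+\mathcal E(h)\big).$$

*Here $C$ is absolute and $\operatorname{dist}(\cdot,\emptyset)=\infty$.*

*Proof.* If $r=0$, take $\mathcal Z=\emptyset$. Let $r\ge1$, and fix $E>\mathcal E(f)+\mathcal E(h)$. There are only finitely many possible sets $\mathcal Z$, so it suffices to prove the bound with $E$ on the right.

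Write $g_{\mathcal Z}=\min(h,\operatorname{dist}(f,\mathcal Z))$. This function vanishes outside $U$, and

$$|g_{\mathcal Z}(x)-g_{\mathcal Z}(x')|^2\le|f(x)-f(x')|^2+|h(x)-h(x')|^2. \tag{B3}$$

Let $p$ be the least integer with $(4/5)^p\le1/(8r)$, and put $\eta=64pE/(sr)$. Choose $\mathcal Z\subset f(\Omega)$ to minimize $\|g_{\mathcal Z}\|^2+\eta|\mathcal Z|$, and set $g=g_{\mathcal Z}$.

*Adding a center.* We claim that

$$\|g\|^2\le11r\eta=704\,pE/s. \tag{B4}$$

This is clear if $\|g\|^2<6pE/s$. Otherwise (B3) shows that Lemma 1 applies with $F=g$, and the right side of (B2) is at least $\|g\|^4/(8r)$. Some $x'$ therefore satisfies

$$\sum_{x:\,(x,x')\in\mathcal N}\mu(x)g(x)^2\ge\frac{\|g\|^2}{8r}.$$

Adding $f(x')$ to $\mathcal Z$ at least halves $g$ at all these points $x$. By minimality, $3\|g\|^2/(32r)\le\eta$, which gives (B4). Since $p=O(\ln(2+r))$, this is the required error bound.

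*Removing a center.* For $z\in\mathcal Z$, let $b_z=g_{\mathcal Z\setminus\{z\}}-g\ge0$, with support $A_z$. At a point of $A_z$, the center $z$ is the unique nearest one, and its distance is less than $h$. The sets $A_z$ are therefore disjoint subsets of $U$. Minimality gives

$$\eta\le\|g+b_z\|^2-\|g\|^2\le2\|b_z\|^2+\|g1_{A_z}\|^2 .$$

By (B4), at most $22r$ centers have $\|g1_{A_z}\|^2>\eta/2$. All others have $\|b_z\|^2\ge\eta/4$.

The squared increment of each $b_z$ is at most four times the right side of (B3). At most two of the $b_z$ contribute to each pair, so $\sum_z\mathcal E(b_z)\le8E$. Thus at most $64E/(s\eta)\le r$ centers have $\mathcal E(b_z)\ge s\eta/8$.

Every center outside these two exceptional groups satisfies $\mathcal E(b_z)<\frac s2\|b_z\|^2$. By fact (i), there are at most $n_U(s)=r$ such centers. Altogether $|\mathcal Z|\le24r$. ∎

## APPENDIX C: EXISTENCE OF CORES

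Fix the constants

$$D=300,\qquad\alpha=\frac1{32\cdot1728D^2},\qquad C_1=\frac{15}{\alpha^2}.$$

Choose an integer $p$ with $(4/5)^p\le1/(8D)$. Then choose $\theta>0$ with $(2p+1)\theta\le1/8$ and $6912D\theta\le2^{-10}$.

A *core* is a nonempty set $K$ such that

$$\mathcal E(1_K)\le\frac{\mu(K)}{16}\qquad\text{and}\qquad\|(f-f_K)1_K\|^2\le C_1\mathcal E_K(f)\ \text{ for all }f. \tag{C1}$$

**Lemma 3.** *If $n_U(1/4)<D\,n_U(\theta)$, then $U$ contains a core.*

*Proof.* Put $n=n_U(\theta)\ge1$ and $r=n_U(1/4)$. Let $\varphi_1,\dots,\varphi_r$ be the corresponding orthonormal eigenfunctions, ordered by increasing eigenvalue. Define

$$F=(\varphi_1,\dots,\varphi_n),\qquad\nu(A)=\sum_{i\le r}\|\varphi_i1_A\|^2 .$$

Then $\nu$ is a measure with $\nu(U)=r<Dn$. Also $\|F\|^2=n$ and $\mathcal E(F)\le n\theta$, and

$$\sum_x\mu(x)\big(F(x)\cdot u\big)^2=1\qquad\text{for every unit vector }u. \tag{C2}$$

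Apply Lemma 1 with $f=F$ and $s=1/4$. The last sum in (B2) equals $n$, so

$$\sum_{\mathcal N}\omega(x)\omega(x')\ge\frac{n^2}{4r}-\frac n{8D}\ge\frac n{8D}. \tag{C3}$$

*Step 1: A set with small outflow and bounded $\nu$-measure.* For each $z\in\Omega$ with $F(z)\ne0$, put

$$\psi_z(x)=\Big(\tfrac34|F(z)|-|F(x)-F(z)|\Big)_+ .$$

This function is nonzero and vanishes wherever $F$ does. It is bounded by $|F(x)\cdot F(z)|/|F(z)|$, so (C2) gives $\|\psi_z\|\le1$.

If $\psi_z(x)>0$, then $F(z)$ lies within distance $\frac34|F(z)|$ of the line spanned by $u=F(x)/|F(x)|$. Hence $(F(z)\cdot u)^2\ge\frac7{16}|F(z)|^2$. By (C2),

$$\sum_{z:\,\psi_z(x)>0}\omega(z)\le3\qquad\text{for every }x.$$

Each $\psi_z$ is a 1-Lipschitz function of $F$. It follows that

$$\sum_z\omega(z)\mathcal E(\psi_z)\le6n\theta,\qquad\sum_z\omega(z)\,\nu(\operatorname{supp}\psi_z)\le3Dn .$$

For $(x,z)\in\mathcal N$ we have $\psi_z(x)\ge|F(z)|/4\ge|F(x)|/6$. Thus (C3) gives $\sum_z\omega(z)\|\psi_z\|^2\ge n/(288D)$. Comparing the three sums, we find a $z$ with

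$$\frac{\mathcal E(\psi_z)}{6\theta}+\frac{\nu(\operatorname{supp}\psi_z)}{3D}\le576D\,\|\psi_z\|^2 .$$

Fact (ii), applied on $\Omega$, now gives a nonempty $A\subset U$ with

$$\frac{\mathcal E(1_A)}{\mu(A)}\le\sqrt{6912D\theta}\le\frac1{32},\qquad\nu(A)\le1728D^2. \tag{C4}$$

*Step 2: An extremal set.* Among the nonempty subsets of $U$, let $K$ minimize

$$\Phi(K)=\frac{\mathcal E(1_K)}{\mu(K)}+\alpha\,\nu(K).$$

By (C4), $\Phi(K)\le1/16$. This proves the first condition in (C1). If $\Pi$ projects onto $\varphi_1,\dots,\varphi_r$, it also gives $\|1_K-\Pi1_K\|^2\le4\mathcal E(1_K)\le\mu(K)/4$. By the Cauchy–Schwarz inequality, $\|\Pi1_K\|^2\le\mu(K)\nu(K)$. Hence $\nu(K)\ge3/4$.

Split $K$ into nonempty sets $B$ and $B'$. Using $\Phi(B),\Phi(B')\ge\Phi(K)$, we get

$$\begin{aligned}2\mathcal E_K(1_B)&=\mathcal E(1_B)+\mathcal E(1_{B'})-\mathcal E(1_K)\\&\ge\alpha\big[\mu(B)\nu(B')+\mu(B')\nu(B)\big]\\&\ge\tfrac34\alpha\min\big(\mu(B),\mu(B')\big).\end{aligned}\tag{C5}$$

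Let $f$ be scalar, let $c$ be a $\mu$-median of $f$ on $K$, and put $\psi_\pm=(f-c)_\pm1_K$. Both functions have supports of measure at most $\mu(K)/2$. Fact (ii) and (C5) give $\|\psi_\pm\|^2\le\frac{128}{9\alpha^2}\mathcal E_K(\psi_\pm)$. Finally,

$$\|(f-f_K)1_K\|^2\le\|\psi_+\|^2+\|\psi_-\|^2,\qquad\mathcal E_K(\psi_+)+\mathcal E_K(\psi_-)\le\mathcal E_K(f).$$

This proves the second condition in (C1). ∎

## APPENDIX D: COMPRESSION OF A MEMBERSHIP

In this appendix $\mu$ need not have total mass one.

**Lemma 4.** *Let $q$ be a membership with finitely many states on a nonempty finite set. Suppose that $\sum_i\|q_i\|^2/\pi_i\le n$ for an integer $n$. Then there is a membership $q'$ with at most $6n$ states such that $\mathcal V_{q'}\le16\,\mathcal V_q$.*

*Proof.* Put $v_i=q_i/\sqrt{\pi_i}$ and $S=\sum_iv_i\otimes v_i$, where $(v\otimes v)f=\langle v,f\rangle v$. Then $0\preceq S\preceq I$, $S1=1$, and $\operatorname{tr}S\le n$. Moreover,

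$$\mathcal V_q(f)=\langle f,(I-S)f\rangle=\tfrac12\sum_i\sum_{x,x'}\mu(x)\mu(x')v_i(x)v_i(x')|f(x)-f(x')|^2. \tag{D1}$$

Let $\mathcal X$ be spanned by the eigenfunctions of $S$ with eigenvalue above $1/2$. Its dimension is at most $2n$. Define

$$c_i(f)=\langle q_i,f\rangle/\pi_i,\qquad B_i(f)=\int q_i|f-c_i(f)|^2d\mu,$$

so that $\sum_iB_i=\mathcal V_q$.

*Step 1: Selection of states.* We find weights $\xi_i\ge0$, at most $6n$ of them nonzero, such that

$$\sum_i\xi_iB_i\le6\,\mathcal V_q\ \text{ on }\mathcal X,\qquad\sum_i\xi_i\,v_i\otimes v_i\succeq S-\tfrac12I. \tag{D2}$$

The argument follows the barrier method [15–17]. Take the quotient of $\mathcal X$ by the kernel of $\mathcal V_q$, use $\mathcal V_q$ as the inner product, and pad with zeros. The $B_i$ then become positive semidefinite $2n\times2n$ matrices with $\sum_iB_i\preceq I$.

Start from $\xi=0$. After $k$ steps, put

$$Y=(8n+4k)I-\sum_i\xi_iB_i,\qquad Z=3nI-kS+\sum_i\xi_i\,v_i\otimes v_i .$$

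We maintain the conditions

$$Y\succ0,\qquad Z\succ0,\qquad\operatorname{tr}Y^{-1}\le\tfrac14,\qquad\operatorname{tr}(SZ^{-1})\le\tfrac13,$$

which hold for $k=0$.

For the next step, let $Y_+=Y+4I$ and $Z_-=Z-S$. The nonzero matrix $M=S^{1/2}Z^{-1}S^{1/2}$ has trace at most $1/3$. Hence $Z_-\succ0$, and

$$M_-:=S^{1/2}Z_-^{-1}S^{1/2}=M(I-M)^{-1}$$

has trace at most $1/2$. Furthermore,

$$\delta_Y:=\operatorname{tr}Y^{-1}-\operatorname{tr}Y_+^{-1}\ge4\operatorname{tr}Y_+^{-2},\qquad0<\delta_Z:=\operatorname{tr}M_--\operatorname{tr}M\le\operatorname{tr}M_-^2 .$$

Define

$$u_i=\frac{\operatorname{tr}(Y_+^{-2}B_i)}{\delta_Y}+\operatorname{tr}(Y_+^{-1}B_i),\qquad\ell_i=\frac{\langle v_i,Z_-^{-1}SZ_-^{-1}v_i\rangle}{\delta_Z}-\langle v_i,Z_-^{-1}v_i\rangle .$$

Then $u_i\ge0$ and $\sum_iu_i\le1/2$, while $\sum_i\ell_i=\operatorname{tr}M_-^2/\delta_Z-\operatorname{tr}M_-\ge1/2$. Some $i$ therefore has $\ell_i>0$ and $\ell_i\ge u_i$. Increase $\xi_i$ by $1/\ell_i$.

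The new $Z$ is positive definite. By the Sherman–Morrison formula, the new value of $\operatorname{tr}(SZ^{-1})$ is $\operatorname{tr}M_--\delta_Z=\operatorname{tr}M$.

If $B_i=0$, the conditions on $Y$ clearly persist. Otherwise, $N=\ell_i^{-1}Y_+^{-1/2}B_iY_+^{-1/2}$ has trace less than one, so the new $Y$ is positive definite. From $(I-N)^{-1}\preceq I+N/(1-\operatorname{tr}N)$, the trace of its inverse is at most

$$\operatorname{tr}Y_+^{-1}+\frac{\operatorname{tr}(Y_+^{-2}B_i)}{\ell_i-\operatorname{tr}(Y_+^{-1}B_i)}\le\operatorname{tr}Y_+^{-1}+\delta_Y\le\tfrac14 .$$

All conditions are thus maintained. Stopping after $6n$ steps and dividing the weights by $6n$ gives (D2).

*Step 2: Reassignment of points.* Let $\mathcal J=\{i:\xi_i>0\}$. For a vector-valued $f$, let $\tilde f$ be its orthogonal projection onto $\mathcal X$, and put

$$g=\min_{i\in\mathcal J}|\tilde f-c_i(\tilde f)| .$$

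By (D1), $\mathcal V_q(g)\le\mathcal V_q(\tilde f)$. For $i\in\mathcal J$, we have $\langle v_i,g\rangle^2\le\int q_ig^2d\mu\le B_i(\tilde f)$. Therefore (D2) gives

$$\tfrac12\|g\|^2=\mathcal V_q(g)+\big\langle g,(S-\tfrac12I)g\big\rangle\le7\,\mathcal V_q(\tilde f).$$

Also $\|f-\tilde f\|^2\le2\mathcal V_q(f-\tilde f)$ and $\mathcal V_q(f)=\mathcal V_q(\tilde f)+\mathcal V_q(f-\tilde f)$. By the triangle and Cauchy–Schwarz inequalities,

$$\Big\|\min_{i\in\mathcal J}|f-c_i(\tilde f)|\Big\|^2\le16\,\mathcal V_q(f).$$

The centers $c_i(\tilde f)$ depend linearly on $f$. We may thus apply fact (iii) to the forms $\sum_x\mu(x)|f(x)-c_{\sigma(x)}(\tilde f)|^2$, indexed by the maps $\sigma$ from the state space to $\mathcal J$. For the resulting random map, put $q_i'(x)=\Pr(\sigma(x)=i)$ and discard states of zero mass. By (6), $\mathcal V_{q'}\le16\mathcal V_q$. ∎

## APPENDIX E: PROOF OF THEOREM 1

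Set $c_0=\theta/(4+4C_1)$. It suffices to construct at most $m$ states. Indeed, states of zero mass can be discarded, and replacing a function $q_i$ by two copies of $q_i/2$ does not change $\mathcal V_q$.

We first treat a finite chain, using only the two conditions

$$n_\Omega(1/2)\le m,\qquad n_\Omega(c_0)\ge m-w. \tag{E1}$$

*Step 1: Counting.* Take a maximal family of disjoint cores $K_1,\dots,K_j$, possibly empty. Let $K$ be their union, $U=\Omega\setminus K$, and $r=n_U(\theta)$.

By fact (i), every linear combination $\psi$ of the $1_{K_i}$ has $\mathcal E(\psi)\le\|\psi\|^2/8$. Let $\varphi$ lie in the span of the eigenfunctions counted by $n_U(1/4)$. It is orthogonal to $\psi$, and

$$\mathcal E(\psi+\varphi)\le\Big(\tfrac1{\sqrt8}\|\psi\|+\tfrac12\|\varphi\|\Big)^2\le\tfrac38\|\psi+\varphi\|^2 .$$

Hence $j+n_U(1/4)\le m$. Since $U$ contains no core, Lemma 3 gives

$$300\,r\le n_U(1/4)\le m-j. \tag{E2}$$

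Next, by (E1), there is a space of dimension at least $m-w-j$ whose nonzero elements satisfy $\mathcal E(f)<c_0\|f\|^2$ and $f_{K_i}=0$ for all $i$. For these functions, (C1) gives $\|f1_K\|^2\le C_1\mathcal E(f)\le\|f\|^2/2$. Thus $f\mapsto f1_U$ is injective on this space, and

$$\mathcal E(f1_U)\le2\mathcal E(f)+2\|f1_K\|^2\le(2+2C_1)\mathcal E(f)<\theta\|f1_U\|^2 .$$

It follows that $r\ge m-w-j\ge300r-w$, and so

$$r\le w. \tag{E3}$$

*Step 2: One observable.* Let $j'=\max(j,1)$. Define linear functionals $c_i(f)=f_{K_i}$ for $i\le j$. If $j=0$, put $c_1(f)=f_\Omega$. In that case $r\ge1$, because constants have zero energy. In both cases (E2) yields

$$j'+288r\le m. \tag{E4}$$

For a vector-valued $f$, let $h_0=\min_{i\le j'}|f-c_i(f)|$ and $h=h_01_U$. Then $\mathcal E(h_0)\le\mathcal E(f)$. By (C1),

$$\|h_01_K\|^2\le C_1\mathcal E(f),\qquad\mathcal E(h)\le(2+2C_1)\mathcal E(f).$$

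Lemma 2 with $s=\theta$ gives a set $\mathcal Z$ of at most $24r$ points such that

$$\big\|\min\big(h_0,\operatorname{dist}(f,\mathcal Z)\big)\big\|^2\le\Lambda\,\mathcal E(f),\qquad\Lambda=C_2\ln(2+r), \tag{E5}$$

where $C_2$ is absolute.

*Step 3: All observables.* Consider labelings $\sigma$ of $\Omega$ by the *fixed* labels $1,\dots,j'$ and by $24r$ further *free* labels. Define the quadratic forms

$$\mathcal A_\sigma(f)=\sum_{i\le j'}\int_{\{\sigma=i\}}|f-c_i(f)|^2d\mu+\sum_{l\text{ free}}\min_c\int_{\{\sigma=l\}}|f-c|^2d\mu .$$

Assigning every point to its nearest center in (E5) gives a labeling with $\mathcal A_\sigma(f)\le\Lambda\mathcal E(f)$. By fact (iii), there are probabilities $p_\sigma$ such that

$$\sum_\sigma p_\sigma\mathcal A_\sigma\le\Lambda\,\mathcal E. \tag{E6}$$

*Step 4: Compression.* Let $\rho_i(x)$ be the probability that $x$ receives the fixed label $i$. Let $\zeta(x)=1-\sum_i\rho_i(x)$ and $\Omega'=\{\zeta\ge1/2\}$. Define

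$$q_i=\frac{\rho_i}{1-\zeta}\ \text{ on }\Omega\setminus\Omega',\qquad q_{\sigma,l}=\frac{p_\sigma1_{\{\sigma=l\}}}{\zeta}\ \text{ on }\Omega'\quad(l\text{ free}).$$

Extend these functions by zero, and omit those that vanish identically. They form a membership on $\Omega$. Since $q_i\le2\rho_i$ and $q_{\sigma,l}\le2p_\sigma1_{\{\sigma=l\}}$, inequality (E6) bounds its form (6) by $2\Lambda\mathcal E$.

If $\Omega'$ is nonempty, the $q_{\sigma,l}$ alone form a membership on $\Omega'$, and

$$\sum_{\sigma,l}\frac{\|q_{\sigma,l}\|^2}{\pi_{\sigma,l}}\le\sum_{\sigma,l}2p_\sigma\le48r .$$

Lemma 4 replaces them by at most $288r$ states. By (E4), the resulting membership $q$ on $\Omega$ has at most $m$ states. By (E3), it satisfies

$$\mathcal V_q\le32\Lambda\,\mathcal E\le32C_2\ln(2+w)\,\mathcal E .$$

This is (7) with $C_0=32C_2$.

*Step 5: General state spaces.* Order the finite measurable partitions of $\Omega$, modulo null sets, by refinement. Compressing $P$ to the functions that are constant on the cells of a partition gives a finite reversible chain with nonnegative spectrum. Its energy form is the restriction of $\mathcal E$.

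The first condition in (E1) holds for each of these chains, by (1) and (2). For $i\le m-w$ we have $1-\lambda_i(\tau_0)\le\kappa_i\tau_0<c_0$. Since simple functions are dense, the second condition holds for all sufficiently fine partitions. Each such partition therefore provides $m$ functions $q_i$ satisfying (7) for all $f$ that are constant on its cells.

By weak-* compactness in $L^\infty(\mu)$, a subnet converges to nonnegative functions with sum one. For a fixed simple $f$, each term $\langle q_i,f\rangle^2/\pi_i$ converges to the corresponding term of the limit. If $\pi_i\to0$, the term tends to zero, because it is at most $\|f\|_\infty^2\pi_i$. Thus the limit satisfies (7) for all simple functions, and by continuity for all $f\in L^2(\mu)$. ∎

## APPENDIX F: PROOF OF THEOREM 2

Equip $\Omega\times\{1,\dots,m\}$ with the probability measure $q_j(x)\mu(dx)$. Embed $L^2(\mu)$ and $L^2(\pi)$ isometrically into its $L^2$ space by

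$$(Jf)(x,j)=f(x),\qquad(Rc)(x,j)=c_j .$$

Put $Q=J^*R$ and $S=QQ^*$. Then $T=Q^*P_\tau Q$ and

$$\mathcal V_q(f)=\langle f,(I-S)f\rangle=\|Jf-RQ^*f\|^2. \tag{F1}$$

Let $\ell=\tau/\tau_0$ and $\varepsilon=t_*/\tau$. Define $A=P_\tau=P^\ell$, $H=A^{1/2}$, and $B=HSH$. We have $0\preceq B\preceq A\preceq I$. The inequality $(1-\lambda)\lambda^\ell\le(1-\lambda^\ell)/\ell$ holds on $[0,1]$, so (7) gives

$$A-B\preceq\frac{t_*}{\tau_0}(I-P)P^\ell\preceq\varepsilon(I-A)\preceq\varepsilon(I-B). \tag{F2}$$

*Rates.* The operators $T=(HQ)^*(HQ)$ and $B=(HQ)(HQ)^*$ have the same nonzero eigenvalues. Thus $B\preceq A$ gives $\hat\kappa_i\ge\kappa_i$. By (F2), we also have $B\succeq\phi(P)$, where

$$\phi(\lambda)=\lambda^\ell\Big[1-\frac{t_*}{\tau_0}(1-\lambda)\Big].$$

This function is continuous, and it is increasing wherever it is positive. For $\kappa_it_*\le1/2$, the variational principle therefore gives

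$$e^{-\hat\kappa_i\tau}\ge\phi\big(\lambda_i(\tau_0)\big)\ge e^{-\kappa_i\tau}(1-\kappa_it_*).$$

Since $-\ln(1-u)\le2u$ for $0\le u\le1/2$, Eq. (9) follows.

*Correlation functions.* For $k\ge1$,

$$\langle f,(A^k-B^k)g\rangle=\sum_{l=0}^{k-1}\big\langle A^lf,(A-B)B^{k-1-l}g\big\rangle .$$

Apply the Cauchy–Schwarz inequality for the form $A-B$, and then for the sum. Using (F2), together with $\sum_lA^{2l}(I-A)\preceq I$ and the same bound for $B$, we obtain

$$\|A^k-B^k\|\le\varepsilon\qquad\text{for all }k\ge0 .$$

The contractions $X=JH$ and $Y=RQ^*H$ satisfy $\|X-Y\|^2=\|A-B\|\le\varepsilon$, by (F1). Hence, for all $k\ge1$,

$$\|JP_{k\tau}J^*-RT^kR^*\|=\|XA^{k-1}X^*-YB^{k-1}Y^*\|\le2\sqrt\varepsilon+\varepsilon. \tag{F3}$$

Let $\bar g_l$ act by multiplication on the extended space. Then $J^*\bar g_lJ=\bar g_l$, while $R^*\bar g_lR$ is diagonal with entries $\sum_yg_l(y)b_j(y)$. Also $J1=R1=1$. Thus replacing every $P_{k\tau}$ in (3) by $JP_{k\tau}J^*$ gives the true correlation function, and replacing it by $RT^kR^*$ gives that of the HMM.

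All factors are contractions. Changing the $n$ transfer operators one at a time and using (F3) proves (8) for $\varepsilon\le1$. For $\varepsilon>1$, it follows from $\mathrm{err}_n\le2$. ∎

## APPENDIX G: PROOFS OF THEOREM 3 AND COROLLARY 4

*Proof of Theorem 3.* A product of $i$ distinct spins is an eigenfunction with rate $i$, and these products form a basis. Put $k=4\gamma\ln m$ and $u=1/(68a)$. Since $d\le34a\ln m$, the number of rates not exceeding $k$ is

$$\sum_{i\le k}\binom di\le u^{-k}(1+u)^d\le\exp\big(k\ln(68a)+ud\big)\le m .$$

Thus $\kappa_{m+1}>4\gamma\ln m$.

Consider an HMM with at most $m^a$ states. Denote its expectation by $\hat{\mathbb E}$, and let $\delta=\mathrm{err}_1$. Given the hidden state $z$ at time zero, $y_0$ and $y_\tau$ are independent. Define

$$v_z=\hat{\mathbb E}[y_\tau\mid z]\in[-1,1]^d,\qquad g(y)=\frac1d\max_z\,v_z\cdot y\in[-1,1].$$

For uniformly distributed $y$, we have $\mathbb E\,e^{s\,v_z\cdot y}\le e^{s^2d/2}$ for all real $s$. Jensen's inequality and optimization over $s$ give $\mathbb E\,g(y)\le\sqrt{2a\ln m/d}\le1/4$.

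Apply the definition of $\delta$ to the autocorrelation of each spin, and then to the pair of functions $(g,1)$. This yields

$$e^{-\tau}-\delta\le\frac1d\,\hat{\mathbb E}[y_0\cdot y_\tau]=\frac1d\,\hat{\mathbb E}[y_0\cdot v_z]\le\hat{\mathbb E}\,g(y_0)\le\frac14+\delta .$$

For $\tau\le1/4$ we have $e^{-\tau}\ge3/4$, and therefore $\delta\ge1/4$. ∎

*Proof of Corollary 4.* We use the theorem of Dvoretzky, Wald, and Wolfowitz [22]. For finitely many finite nonatomic measures $\nu_l$, and measurable functions $q_1,\dots,q_m\ge0$ with sum one, it provides a measurable partition with $\nu_l(A_j)=\int q_j\,d\nu_l$ for all $j$ and $l$.

Let $\mathcal X$ be the spectral subspace of $P$ for $(1/2,1]$. It contains the constants, and by (2) its dimension is at most $m$. Apply the theorem to the membership of Theorem 1, and to the measures whose densities with respect to $\mu$ are the positive and negative parts of a basis of $\mathcal X$. By (6), the form $\mathcal V_A$ of the resulting partition agrees with $\mathcal V_q$ on $\mathcal X$.

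Write $f=\tilde f+f^\perp$, with $\tilde f\in\mathcal X$ and $f^\perp\perp\mathcal X$. Then $\mathcal V_A(f^\perp)\le\|f^\perp\|^2\le2\mathcal E(f^\perp)$ and $\mathcal E(f)=\mathcal E(\tilde f)+\mathcal E(f^\perp)$. Consequently,

$$\mathcal V_A(f)\le\Big(\sqrt{(t_*/\tau_0)\,\mathcal E(\tilde f)}+\sqrt{2\mathcal E(f^\perp)}\Big)^2\le\Big(\frac{t_*}{\tau_0}+2\Big)\mathcal E(f).\qquad∎$$

---

[1] C. Schütte, A. Fischer, W. Huisinga, and P. Deuflhard, J. Comput. Phys. **151**, 146 (1999).

[2] M. Sarich, F. Noé, and C. Schütte, Multiscale Model. Simul. **8**, 1154 (2010).

[3] J.-H. Prinz, H. Wu, M. Sarich, B. Keller, M. Senne, M. Held, J. D. Chodera, C. Schütte, and F. Noé, J. Chem. Phys. **134**, 174105 (2011).

[4] F. Noé, H. Wu, J.-H. Prinz, and N. Plattner, J. Chem. Phys. **139**, 184114 (2013).

[5] H. Wu, J.-H. Prinz, and F. Noé, J. Chem. Phys. **143**, 144101 (2015).

[6] E. B. Davies, J. London Math. Soc. (2) **26**, 541 (1982).

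[7] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein, Commun. Math. Phys. **228**, 219 (2002).

[8] P. Deuflhard and M. Weber, Linear Algebra Appl. **398**, 161 (2005).

[9] I. Kontoyiannis and S. P. Meyn, "Approximating a diffusion by a finite-state hidden Markov model," arXiv:0906.0259.

[10] M. Fornace and M. Lindsey, "An approximation theory for Markov chain compression," arXiv:2506.22918.

[11] J. R. Lee, S. Oveis Gharan, and L. Trevisan, J. ACM **61**, 37 (2014).

[12] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369.

[13] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," arXiv:1309.3223.

[14] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap," arXiv:1301.5584.

[15] J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

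[16] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, "Sparse sums of positive semidefinite matrices," arXiv:1107.0088.

[17] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," arXiv:1507.02268.

[18] J. Komlós and E. Szemerédi, Combin. Probab. Comput. **5**, 79 (1996).

[19] K. Jain and V. V. Vazirani, J. ACM **48**, 274 (2001).

[20] J. Faraut and K. Harzallah, Ann. Inst. Fourier **24**(3), 171 (1974).

[21] G. F. Lawler and A. D. Sokal, Trans. Am. Math. Soc. **309**, 557 (1988).

[22] A. Dvoretzky, A. Wald, and J. Wolfowitz, Pacific J. Math. **1**, 59 (1951).
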